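# Weighted Monotone Regression in the Presence of Short- or Long-Memory Errors: Limit Distribution and a Wilks Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When a monotone trend is observed with correlated errors, it is natural to fit it by least squares weighted with an estimated covariance matrix. The weighting destroys the greatest convex minorant formula on which the distribution theory of monotone regression rests. We show that an obstacle problem for a fractional Laplacian takes its place. The errors are a linear process with all moments finite and memory parameter $d\in(-1/2,1/2)$. The working covariance is of fractional ARMA type, may be estimated and misspecified, and has a memory parameter tending to some $\delta\in[0,1/4+d/2)$. We derive the limit distribution of the weighted fit at an interior point where the trend has a positive derivative. The weighted and unweighted fits are asymptotically equivalent if and only if $\delta=0$. We then prove a Wilks theorem for $0\le d<1/2$: if $d$ is estimated with error $o_p(1/\log n)$ and the scale is estimated consistently, the Gaussian likelihood ratio statistic has a continuous limit law that depends on $d$ alone. Under a Hölder condition on the spectrum at frequency zero, this gives data-driven pointwise confidence intervals with asymptotically exact coverage, for short and long memory alike, without estimating the slope.

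## 1 Literature Review

The unweighted monotone least squares fit is the slope of the greatest convex minorant of the cumulative sums of the data. For independent errors, Brunk (1970) uses this formula to obtain a cube-root limit, as Prakasa Rao (1969) does for densities. The limit involves the unknown slope of the regression function. Banerjee and Wellner (2001) discover, in the current status model, that the likelihood ratio statistic has a limit free of nuisance parameters. Banerjee (2007) extends this Wilks phenomenon to monotone response models with independent observations. Deng et al. (2021) obtain another pivot from the length of the fitted block.

For dependent errors, the distribution theory concerns the unweighted fit. Anevski and Hössjer (2006) treat short and long memory, Dedecker et al. (2011) treat linear processes, and Zhao and Woodroofe (2012) weaken the short-memory conditions. Bagchi et al. (2016) study the unweighted analogue of the likelihood ratio. Under long memory its limit involves the slope again, and they obtain a pivot by passing to a ratio of two discrepancy statistics. The Gaussian likelihood itself leads to a weighted fit, to which convex minorant arguments do not apply.

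The effect of weighting is well understood for polynomial trends. Ordinary least squares is asymptotically efficient under short memory (Grenander, 1954), but not under long memory (Yajima, 1988). Wang, Meyer and Opsomer (2013) combine weighting with shape constraints, fitting constrained splines with an estimated autoregressive correlation. For unpenalized splines and summable correlations, they give conditions under which an incorrect working matrix preserves the rate of convergence. They do not derive a limit distribution, and we know of none for a monotone fit weighted by a serial correlation matrix.

In this article, we supply that theory for the saturated, unpenalized version of their monotone estimator, in which every nondecreasing vector can be fitted. For linear-process errors and an interior point of positive slope, we obtain the limits of the fit and of the likelihood ratio under estimated fractional ARMA weights, provided that the working memory is nonnegative and below $1/4+d/2$. Weighting with the correct memory restores the Wilks phenomenon under long memory.

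The proofs use several classical tools: complementarity problems with nonpositive off-diagonal coefficients (Cottle et al., 1992), the potential kernel of a recurrent random walk (Spitzer, 1976), and the maximum principle for the fractional Laplacian, whose obstacle problem is studied by Silvestre (2007). A general ARMA factor destroys the discrete maximum principle. A local energy estimate shows that its effect can nevertheless be absorbed.

Section 2 defines the estimator and gives its dual form. Section 3 contains the limit theorems. Section 4 constructs the confidence intervals.

## 2 Model Setup and Proposed Estimator

The observations are
$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f$ is nondecreasing on $[0,1]$ and the errors are stationary. The target is $f(x_0)$, and $i_0=\lfloor nx_0\rfloor$.

We identify a sequence $(c_j)_{j\in\mathbb Z}$ with its convolution operator, and call $\sum_jc_je^{-\mathrm ij\omega}$ its symbol. Put $q(\omega)=|1-e^{\mathrm i\omega}|$. Let $\mathcal K(M)$ be the class of real even symbols $k$ with
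$$k(0)=1,\qquad k\ge 1/M,\qquad |k_j|\le M(1+|j|)^{-3}.$$
The working matrix $S$ is the $n\times n$ Toeplitz matrix with symbol $q^{-2\delta}k$, where $0\le\delta<1/2$ and $k\in\mathcal K(M)$. Up to a scale factor, this includes every stationary and invertible fractional ARMA covariance with nonnegative memory. AR($p$) weights have $\delta=0$.

Let $\mathcal C$ be the cone of nondecreasing vectors and $\|x\|_S^2=x'S^{-1}x$. Define
$$\hat\mu^S=\arg\min_{\mu\in\mathcal C}\|y-\mu\|_S^2,\qquad T_n(\theta)=\min_{\mu\in\mathcal C,\ \mu_{i_0}=\theta}\|y-\mu\|_S^2-\|y-\hat\mu^S\|_S^2 .$$
The unweighted fit is $\hat\mu^I$. If the errors are $N(0,\sigma^2S)$, then $T_n(\theta)/\sigma^2$ is twice the log likelihood ratio for the hypothesis $\mu_{i_0}=\theta$.

Write $(Dx)_j=x_{j+1}-x_j$. The Karush–Kuhn–Tucker conditions are
$$\hat\mu^S=y+SD'\lambda,\qquad \lambda\ge0,\qquad D\hat\mu^S\ge0,\qquad \lambda_j(D\hat\mu^S)_j=0. \tag{1}$$
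We extend $\lambda$ by zero outside $\{1,\dots,n-1\}$. Let $\Gamma$ and $K$ have symbols $q^{-2\delta}$ and $k$, and set
$$\alpha=2-2\delta,\qquad G=\Gamma D',\qquad A=DG .$$
Then $SD'\lambda=GK\lambda$ on $\{1,\dots,n\}$, and $A$ has symbol $q^\alpha$.

For $\varphi\in C_c^\infty(\mathbb R)$, let $\mathcal G\varphi$ have Fourier transform $\mathrm i\xi|\xi|^{\alpha-2}\hat\varphi(\xi)$. Thus $\mathcal G$ is differentiation when $\alpha=2$.

**Lemma 1.** *The following hold, with constants uniform for $\alpha$ in compact subsets of $(1,2]$.*

*(a) $A_j\le0$ for $j\neq0$, $A_{\pm1}<0$ and $\sum_jA_j=0$. Also $|A_j|\le C(1+|j|)^{-1-\alpha}$ and $|G_j|\le C(1+|j|)^{-\alpha}$.*

*(b) The sequence $a_j=(2\pi)^{-1}\int_{-\pi}^\pi(1-\cos j\omega)q(\omega)^{-\alpha}d\omega$ satisfies $a_j\asymp|j|^{\alpha-1}$ and $Aa=-1_{\{0\}}$.*

*(c) Let $J$ be finite and $w_j=O(|j|^{\alpha-1})$. If $Aw\ge0$ on $J$ and $w\ge0$ off $J$, then $w\ge0$ everywhere.*

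*(d) Let $L\to\infty$, let $G$ have index $\alpha_L\to\alpha$, and put $\varphi^L_j=\varphi(j/L)$. Then $L^{\alpha_L-1}(G'\varphi^L)_{\lfloor Lx\rfloor}\to\mathcal G\varphi(x)$, and the left side is bounded in absolute value by $C_\varphi(1+|x|)^{-\alpha_L}$.*

*Proof.* (a) The coefficients of $q^\alpha$ satisfy $A_0>0$ and $A_{j+1}=A_j(j-\alpha/2)/(j+1+\alpha/2)$ for $j\ge0$; see the explicit kernel in Ciaurri et al. (2018). This gives their signs and decay. Their sum is $q(0)^\alpha=0$. The bound for $G$ follows from $G_{j+1}-G_j=A_j$ and $G_j\to0$ as $|j|\to\infty$.

(b) Substitute $\xi=j\omega$ for the first claim. For the second, apply $A$ under the integral sign.

(c) Otherwise $w$ has a negative minimum, attained in $J$. At the rightmost minimizer $i$, we have $(Aw)_i=\sum_{l\ne0}|A_l|(w_i-w_{i+l})<0$.

(d) Summation by parts shows that $L^{-1}\sum_j\varphi(j/L)e^{-\mathrm ij\xi/L}$ is bounded by $C(1+|\xi|)^{-4}$ on $|\xi|\le\pi L$. It converges to $\hat\varphi(\xi)$. Fourier inversion and dominated convergence give the limit and a uniform bound. For large $|x|$, use the bound on $G_j$. □

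**Remark 1.** When $k=1$, part (a) says that $\Pi=I-A/A_0$ is the transition operator of a random walk. Then (1) reads $\lambda=\max(0,\Pi\lambda-Dy/A_0)$, an optimal stopping equation. For $\delta=0$ the walk is simple, and $\lambda$ is the gap between the cumulative sums and their greatest convex minorant. For $\delta>0$ its steps have tail index $\alpha$. This explains the form of the limit below.

## 3 Large Sample Theory

**Condition 1.** *The point $x_0$ lies in $(0,1)$, and $f'(x_0)$ exists and is positive.*

**Condition 2.** *$\varepsilon_i=\sum_jc_jz_{i-j}$, where the $z_i$ are independent and identically distributed with mean zero, variance one and all moments finite. The spectrum $|\sum_jc_je^{-\mathrm ij\omega}|^2$ equals $q(\omega)^{-2d}g(\omega)$. Here $|d|<1/2$, $g$ is bounded and continuous at zero, and $g(0)=\sigma^2>0$.*

**Condition 3.** *$S$ has symbol $q^{-2\hat\delta}\hat k$, where $\hat\delta\in[0,1/2)$ and $\hat k\in\mathcal K(M_n)$ may depend on the data. Moreover $M_n=O_p(1)$, and $\hat\delta\to\delta$ in probability with $0\le\delta<1/4+d/2$.*

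The factor $\hat k$ need not converge or resemble $g$. The choices $\delta=0$ and, when $d\geq0$, $\delta=d$ are always allowed. Define
$$L=\Big(\frac{\sigma n}{f'(x_0)}\Big)^{2/(3-2d)},\qquad r_n=\frac{f'(x_0)L}{n}=\sigma L^{d-1/2},\qquad H=\tfrac12+d-2\delta .$$
Then $L\to\infty$, $L/n\to0$, and $0<H<\alpha-1$.

### 3.1 The Limit Problem

Fix $\alpha\in(1,2]$. Call a function on $\mathbb R$ *admissible* if it is continuous and is $O(|x|^h)$ at infinity for some $h<\alpha-1$.

Given an admissible obstacle $W$, a *solution* is a pair $(v,F)$, with $v$ admissible and $F$ nondecreasing and right-continuous, such that
$$\int F\varphi=\int x\varphi(x)\,dx+\int v\,\mathcal G\varphi\quad\text{for all }\varphi\in C_c^\infty, \tag{2}$$
$$v\ge W,\qquad v=W\ \text{ on the support of }dF. \tag{3}$$
Equation (2) implies $dF=1+(-\Delta)^{\alpha/2}v$ in the sense of distributions. For $\alpha=2$, the function $x^2/2-v$ is the greatest convex minorant of $x^2/2-W$, and $F$ is its slope.

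**Lemma 2.** *(a) Let $w$ be admissible, with $w(z)\le0$ for some $z$. If $(-\Delta)^{\alpha/2}w\le0$ on $\{w>0\}$ in the sense of distributions, then $w\le0$.*

*(b) Every solution has $F(\pm\infty)=\pm\infty$.*

*(c) Each obstacle has at most one solution. If the solutions for two obstacles have the same $F$, their functions $v$ differ by a constant.*

*Proof.* (a) The function $|x-z|^{\alpha-1}$ is annihilated by $(-\Delta)^{\alpha/2}$ away from $z$. For $\eta>0$, the function $w-\eta|\cdot-z|^{\alpha-1}$ tends to $-\infty$. Suppose its maximum is positive. Its maximizers then form a compact subset of $\{w>0\}\setminus\{z\}$. A sufficiently fine mollification $\tilde w$ therefore satisfies $(-\Delta)^{\alpha/2}\tilde w\le0$ near its rightmost maximizer $x_*$.

If $\alpha=2$, then $\tilde w$ is convex near $x_*$, which is impossible. If $\alpha<2$, then $(-\Delta)^{\alpha/2}\tilde w(x_*)$ is a positive multiple of
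$$\int\{2\tilde w(x_*)-\tilde w(x_*+u)-\tilde w(x_*-u)\}|u|^{-1-\alpha}du>0,$$
again a contradiction. Hence $w\le\eta|\cdot-z|^{\alpha-1}$ for every $\eta>0$.

(b) In (2), take $R^{-1}\varphi(x/R)$, where $\varphi$ is a probability density on $(1,2)$ or on $(-2,-1)$. The first term on the right is of order $\pm R$. By Lemma 1(d), the second is $O(R^{h+1-\alpha})=o(1)$.

(c) For two solutions with the same obstacle, put $w=v_1-v_2$. On $\{w>0\}$ we have $v_1>W$, so $(-\Delta)^{\alpha/2}w=-dF_2\le0$ there. Also $w\le0$ on the support of $dF_1$, which is nonempty by (b). Thus $w\le0$, and symmetry gives uniqueness. For the last claim, $(-\Delta)^{\alpha/2}w=0$, and (a) applies to $\pm(w-w(0))$. □

### 3.2 Convergence of the Constrained Fit

The next theorem is deterministic. This is why the working matrix may depend on the data in any way.

**Theorem 1.** *Let $\alpha_n\in(1,2]$ tend to $\alpha\in(1,2]$, let $k_n\in\mathcal K(M)$, and let $L=L_n\to\infty$. Let $N_n$ be finite integer intervals whose endpoints, divided by $L$, tend to $-\infty$ and $+\infty$. Suppose that:*

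- *$m_n$ is nondecreasing on $N_n$, and $m_n(\lfloor Lx\rfloor)\to x$ for each $x$;*
- *$W_n$ is a sequence on $\mathbb Z$ with $|W_n(j)|\le C(1+|j|/L)^{h_0}$, where $0<h_0<\alpha-1$;*
- *$W_n(\lfloor Lx\rfloor)\to W(x)$ locally uniformly, where $W$ is continuous.*

*Let $F_n$ be the monotone fit, weighted by the Toeplitz matrix with symbol $q^{\alpha_n-2}k_n$, to the data*
$$Y_n=m_n+L^{\alpha_n-1}GW_n\quad\text{on }N_n, \tag{4}$$
*where $G$ has index $\alpha_n$. Then $W$ has a solution $(v,F)$, the function $v$ is locally Hölder of order $\alpha-1$, and $F_n(\lfloor Lx\rfloor)\to F(x)$ at every continuity point of $F$.*

*Proof.* All operators have parameters $\alpha_n,k_n$, and $n$ is large. After rescaling the multiplier in (1),
$$F_n=m_n+L^{\alpha_n-1}Gv_n,\qquad v_n=W_n+K\lambda ,$$
where $\lambda\ge0$ has finite support. Whenever $j,j+1\in N_n$,
$$(DF_n)_j=(Dm_n)_j+L^{\alpha_n-1}(Av_n)_j\ge0,\quad\text{with equality if }\lambda_j>0. \tag{5}$$
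Fix $h\in(h_0,\alpha-1)$, and put
$$\rho_j=(1+|j|/L)^h,\qquad \bar a_j=a_j/L^{\alpha_n-1},\qquad E=K\lambda-\lambda.$$

*Step 1: the factor $K$ has a small effect.* We claim that there are $\eta_n\to0$ such that, for all $P\ge1$ and $B\ge0$,
$$\lambda\le P\rho+B\quad\Longrightarrow\quad|E|\le\eta_n(P\rho+B). \tag{6}$$

For each fixed $l$, $\sup_j|W_n(j+l)-W_n(j)|/\rho_j\to0$. This follows from uniform convergence when $j/L$ is bounded, and from $h>h_0$ when $|j|/L$ is large. The same supremum is at most $C(1+|l|)^h$. Since $\sum_lA_l=0$ and $|A_l|\le C(1+|l|)^{-2-h}$, we obtain
$$\theta_n:=\sup_j|(AW_n)_j|/\rho_j\to0.$$
Let $Q=AK$, so that $|Q_l|\le C(1+|l|)^{-2-h}$. By (5) and $Dm_n\ge0$,
$$\lambda_j(Q\lambda)_j\le\theta_n\rho_j\lambda_j\quad\text{for all }j .$$

Fix $i$ and an integer $1\le\ell\le L$. Let $\chi_j$ equal one for $|j-i|\le\ell$, vanish for $|j-i|\ge2\ell$, and be linear in between. Put $Z=P\rho_i+B$. Both $\lambda_j$ and $\rho_j$ are at most $Z(1+|j-i|/\ell)^h$. The symmetry of $Q$ gives the Caccioppoli identity
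$$(\chi\lambda)'Q(\chi\lambda)=\sum_j\chi_j^2\lambda_j(Q\lambda)_j-\frac12\sum_{j,l}Q_{j-l}(\chi_j-\chi_l)^2\lambda_j\lambda_l .$$
The first sum is at most $C\ell\theta_nZ^2$. In each nonzero term of the second sum, one index lies within $2\ell$ of $i$. Its absolute value is therefore at most
$$CZ^2\ell\sum_{l\ge1}l^{-2-h}\min(1,l^2/\ell^2)(1+l/\ell)^h\le CZ^2\ell^{-h}.$$
The symbol of $Q$ is at least $q^2/(2M)$, so the left side is at least $(\lambda_{i+1}-\lambda_i)^2/(2M)$. Letting $\ell\to\infty$ slowly gives
$$|\lambda_{i+1}-\lambda_i|\le o(1)(P\rho_i+B),$$
uniformly in $i$, $P$ and $B$. Now (6) follows, because the coefficients of $K$ sum to one and $\sum_l|k_l|(1+|l|)^{1+h}\le C$.

*Step 2: a growth bound.* Let $P\ge1$ be a constant to be chosen, and let $B\ge0$ be the least number with $\lambda\le P\rho+B$. It is finite because $\lambda$ has finite support. For large $n$, $\eta_nP\le1$. Off $J=\{j:\lambda_j>0\}$, (6) then gives
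$$v_n=W_n+E\le C_1\rho+\eta_nB .$$
The constants $C_1,\dots,C_4$ in this step do not depend on $P$.

Define
$$\Phi_j=\sum_{0\le l<\lfloor L\rfloor}(Dm_n)_l\,\bar a_{j-l},\qquad \gamma=(\alpha_n-1)/h.$$
The exponent $\gamma$ exceeds one and is bounded away from it. The weights $(Dm_n)_l$ are nonnegative, and their sum tends to one. Thus $c\rho^\gamma-C\le\Phi\le C\rho^\gamma$. For a suitable $C_2$ and every $\kappa\in(0,1]$, the sequence
$$w=\kappa\Phi+C_2\kappa^{-1/(\gamma-1)}+\eta_nB-v_n$$
is consequently nonnegative off $J$. On $J$, Lemma 1(b) and (5) give $L^{\alpha_n-1}Aw\ge(1-\kappa)Dm_n\ge0$. By Lemma 1(c), $w\ge0$ everywhere.

At the index $j$, choose $\kappa=\rho_j^{1-\gamma}$. This gives $v_n\le C_3\rho+\eta_nB$, and hence
$$\lambda=v_n-W_n-E\le C_4\rho+2\eta_nB .$$
Take $P=\max(1,C_4)$. The minimality of $B$ forces $B\le2\eta_nB$, so $B=0$. We have proved
$$0\le\lambda\le C\rho,\qquad|v_n|\le C\rho,\qquad|E|\le C\eta_n\rho . \tag{7}$$

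*Step 3: equicontinuity.* Fix $R\ge1$ and let $J_R=\{j:|j|\le2RL\}$. Suppose that $Au\ge0$ on $J_R$, and that $|u_j|\le C_R(1+|j|/L)^{\alpha_n-1}$ for all $j$. For $|i|\le RL$ and a large enough $C_R'$, the sequence
$$w_j=u_j-u_i+C_R'\bar a_{j-i}$$
is nonnegative off $J_R\setminus\{i\}$, and $Aw\ge0$ on that set. Hence $w\ge0$. Interchanging $i$ and $j$,
$$|u_j-u_i|\le C_R'\bar a_{j-i}\qquad(|i|,|j|\le RL).$$
This applies to $u=-\sum_{l\in J_R}(Dm_n)_l\,\bar a_{\cdot-l}$. By (5) and (7), it also applies to $v_n+u$. Subtracting gives
$$|v_n(j)-v_n(i)|\le C_R''(|j-i|/L)^{\alpha_n-1}\qquad(|i|,|j|\le RL).$$

*Step 4: passage to the limit.* By the Arzelà–Ascoli theorem, every subsequence has a further one along which $v_n(\lfloor Lx\rfloor)$ converges locally uniformly. The limit $v$ is admissible and locally Hölder of order $\alpha-1$.

By (7) and Lemma 1(d), $L^{-1}\sum_jF_n(j)\varphi(j/L)$ converges to the right side of (2). Since $F_n$ is monotone, the functions $F_n(\lfloor L\,\cdot\rfloor)$ are locally bounded, and they converge at continuity points to a nondecreasing $F$ satisfying (2).

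By (7), $\lambda_{\lfloor Lx\rfloor}\to v(x)-W(x)$ locally uniformly, so $v\ge W$. On a compact interval where $v>W$, the multiplier is eventually positive, so $F_n$ is constant there. This proves (3). Uniqueness gives convergence of the whole sequence. □

Taking $W_n(j)=W(j/L)$ shows that every admissible obstacle has a solution, and that the solution is a measurable function of the obstacle. Since $\int\mathcal G\varphi=0$, uniqueness also gives the following shift rule:
$$\text{the obstacle }W(\cdot+s)-W(s)\text{ has the solution }\big(v(\cdot+s)-W(s),\,F(\cdot+s)-s\big). \tag{8}$$

### 3.3 Limit Distribution in the Presence of Correlation

Relabel the observations so that $i_0=0$. Write $\varepsilon_j=\int e^{\mathrm ij\omega}d\zeta(\omega)$ for the spectral representation. With $H(t)=1/2+d-2t$, define
$$X_n(j/L,t)=\frac1{\sigma L^{H(t)}}\int_{-\pi}^{\pi}\frac{e^{\mathrm ij\omega}-1}{e^{-\mathrm i\omega}-1}\,q(\omega)^{2t}\,d\zeta(\omega),$$
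and interpolate linearly in the first argument. Let $X$ be the centered Gaussian field with
$$EX(x,t)X(u,s)=\frac1{2\pi}\int_{\mathbb R}(e^{\mathrm ix\xi}-1)(e^{-\mathrm iu\xi}-1)|\xi|^{-1-H(t)-H(s)}d\xi . \tag{9}$$
Thus $X(\cdot,\delta)$ is a two-sided fractional Brownian motion of index $H$.

**Lemma 3.** *Assume Conditions 1 and 2. Let $0\le\delta<1/4+d/2$ and $H<h_0<1-2\delta$. There is a compact neighborhood $\mathcal T$ of $\delta$ in $[0,1/2)$ on which continuous versions of the fields satisfy:*

*(a) $X_n\Rightarrow X$ for locally uniform convergence on $\mathbb R\times\mathcal T$;*

*(b) $\sup_{x,t}|X_n(x,t)|/(1+|x|)^{h_0}=O_p(1)$;*

*(c) almost surely, for all $t\in\mathcal T$, $\ \varepsilon/r_n=L^{1-2t}GX_n(\cdot/L,t)$, where $G$ has index $2-2t$.*

*The convergence holds jointly for finitely many values of $\delta$.*

*Proof.* Choose $0<H_1<H<H_2<h_0$. Take $\mathcal T$ so small that $H_1<H(t)<H_2$ and $h_0<1-2t$ on it.

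Substitute $\xi=L\omega$ in the spectral integral. Differentiation in $t$ multiplies the integrand by $2\log(Lq)$. The variance of an increment over a distance $x$, and that of its $t$-derivative, are therefore at most
$$C\int\min(1,x^2\xi^2)|\xi|^{-1-2H(t)}(1+\log^2|\xi|)\,d\xi\le C(|x|^{2H_1}+|x|^{2H_2}).$$
These variables are linear forms in the $z_i$. By the Marcinkiewicz–Zygmund inequality, their $L^\nu$ norms are at most $C_\nu$ times their $L^2$ norms, for every $\nu\ge2$.

Kolmogorov's criterion now gives continuous versions and tightness. For large $\nu$ and each integer $l$, it also gives
$$\Big\|\sup_{|x-l|\le1,\ t\in\mathcal T}|X_n(x,t)|\Big\|_{L^\nu}\le C_\nu(1+|l|)^{H_2}.$$
Taking $\nu(h_0-H_2)>1$ and summing over $l$ proves (b).

The covariances converge to (9) by dominated convergence. Each coefficient of $X_n(x,t)$, as a linear form in the $z_i$, is bounded by the $L^1$ norm of its transfer function. The range $|\omega|\le\eta$ contributes $O(\sqrt\eta)$ to that norm, by the Cauchy–Schwarz inequality. The rest contributes $O_\eta(L^{-H(t)})$. The largest coefficient therefore tends to zero, and Lindeberg's theorem proves (a), including the joint statement.

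The operator $G$ has symbol $(e^{-\mathrm i\omega}-1)q^{-2t}$, and its coefficients sum to zero. Since $\sum_j|G_j||j|^{h_0}<\infty$, it may be applied under the spectral integral. This gives (c) for each fixed $t$. Both sides are continuous in $t$, by (b) and Lemma 1(a), so (c) holds simultaneously for all $t$. □

Let $F_{d,\delta}$ denote the function $F$ that solves (2)–(3) for $\alpha=2-2\delta$ and $W=X(\cdot,\delta)$.

**Theorem 2.** *Under Conditions 1–3,*
$$r_n^{-1}\{\hat\mu^S_{i_0}-f(x_0)\}\Rightarrow F_{d,\delta}(0).$$
*The process $F_{d,\delta}(x)-x$ is stationary, and $F_{d,\delta}(0)$ has a continuous distribution.*

*Proof.* Put $Y_n=(y-f(x_0))/r_n$, and let $m_n$ be its mean. Condition 1 gives $m_n(\lfloor Lx\rfloor)\to x$. By Lemma 3(c), with probability tending to one, (4) holds with $\alpha_n=2-2\hat\delta$ and $W_n(j)=X_n(j/L,\hat\delta)$.

Pass to subsequences and use Skorokhod's representation, so that $X_n$, $\hat\delta$, $M_n$ and the supremum in Lemma 3(b) converge almost surely. Theorem 1 then applies to almost every outcome, whatever the values of $\hat k$.

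Since $W$ has stationary increments, (8) shows that $F(x)-x$ is stationary. A monotone function has countably many jumps, so $F$ is almost surely continuous at zero. The convergence follows.

Next fix $x$. If $v(x)=W(x)$, then as $u\to0$,
$$W(x+u)-W(x)\le v(x+u)-v(x)=O(|u|^{\alpha-1})=o(|u|^H).$$
But $2^{jH}\{W(x+2^{-j})-W(x)\}$ is a stationary Gaussian sequence whose correlations tend to zero. It is ergodic, so it exceeds one infinitely often. Hence $P\{v(x)=W(x)\}=0$, and the closed set $\{v=W\}$ almost surely has Lebesgue measure zero.

The function $F$ is constant on each complementary interval. For any $z$, the set $\{x:F(x)-x=z\}$ is therefore null. Stationarity and Fubini's theorem give $P\{F(0)=z\}=0$. □

**Theorem 3.** *Under Conditions 1–3, $\hat\mu^S_{i_0}-\hat\mu^I_{i_0}=o_p(r_n)$ if and only if $\delta=0$.*

*Proof.* The preceding argument gives joint convergence of the two fits to $(F_{d,\delta}(0),F_{d,0}(0))$. This proves the claim for $\delta=0$.

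Let $\delta>0$, and suppose that the two limits agree almost surely. Joint stationarity then gives $F_{d,\delta}\equiv F_{d,0}$ almost surely. Write $W_t=X(\cdot,t)$, and let $v_0$ be the function $v$ for the obstacle $W_0$. Since $v_0(0)>W_0(0)$ almost surely, there is a nonzero $\varphi\ge0$ in $C_c^\infty$ such that, with positive probability, $v_0-W_0>\varphi$ on its support. On this event, adding $\varphi$ to $W_0$ leaves $F_{d,0}$ unchanged.

Represent the field (9) as a spectral integral against white noise. Shift that noise by the appropriate multiple of the square-integrable function $\mathrm i\xi|\xi|^d\hat\varphi(\xi)$. Up to additive constants, this changes $(W_0,W_\delta)$ into
$$\big(W_0+\varphi,\ W_\delta+(-\Delta)^\delta\varphi\big).$$
By the Cameron–Martin theorem, the two functions $F$ still agree almost surely after the shift. On the event above, $F_{d,\delta}$ is thus unchanged too.

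By Lemma 2(c) and (3), $(-\Delta)^\delta\varphi$ must be constant on the support of $dF_{d,\delta}$, which is unbounded. This is impossible, because $(-\Delta)^\delta\varphi$ is strictly negative outside the support of $\varphi$ and tends to zero at infinity. □

**Remark 2.** Take $d=0$ and AR($p$) weights whose estimated coefficients stay in a compact subset of the stationarity region. The weighted fit then has the classical Chernoff limit, with scale $\{4\sigma^2f'(x_0)/n\}^{1/3}$, where $\sigma^2$ is the long-run variance. Neither the order nor the coefficients need to be correct.

### 3.4 The Likelihood Ratio

**Theorem 4.** *Under Conditions 1–3, for each $z\in\mathbb R$,*
$$\Lambda_n(z):=\frac{T_n(f(x_0)+r_nz)}{\sigma^2L^{2(d-\hat\delta)}}\Rightarrow\Lambda_{d,\delta}(z).$$
*The limit is almost surely finite and positive, and its law depends only on $(d,\delta,z)$. For each $c>0$, $\sup\{|z|:\Lambda_n(z)\le c\}=O_p(1)$.*

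*Proof.* We use the almost sure representation from Theorem 2. Put $\tilde S=L^{\alpha_n-1}S$ and
$$\mathcal E(u)=\|Y_n-u\|_{\tilde S}^2-\|Y_n-F_n\|_{\tilde S}^2 .$$
Since $r_n^2L^{\alpha_n-1}=\sigma^2L^{2(d-\hat\delta)}$, $\Lambda_n(z)$ is the minimum of $\mathcal E(u)$ over nondecreasing $u$ with $u_0=z$. By convexity, $\Lambda_n=\Lambda_n^++\Lambda_n^-$, where the two terms use the constraints $u_0\ge z$ and $u_0\le z$. We treat $\Lambda_n^+$; the other term is symmetric.

*Step 1: a smoothed constraint.* Let $\varphi\in C_c^\infty$ be a probability density, and let $p$ be the probability vector proportional to $\varphi(j/L)$. Define $\Lambda_n^+(\varphi,z)$ by the constraint $p'u\ge z$.

The minimizer of $\mathcal E(u)-2tp'u$ over nondecreasing $u$ is the fit $F_n^t$ to the data $Y_n+t\tilde Sp$. The minimum is concave in $t$, vanishes at $t=0$, and has derivative $-2p'F_n^t$. Lagrange duality gives
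$$\Lambda_n^+(\varphi,z)=2\int_0^\infty(z-p'F_n^t)_+\,dt . \tag{10}$$

We have $\tilde Sp=L^{\alpha_n-1}GU_n$, where $U_n(j)=\sum_{l>j}(Kp)_l$. Also $U_n(\lfloor Lx\rfloor)\to U(x)=\int_x^\infty\varphi$ uniformly. Theorem 1 therefore gives $p'F_n^t\to\int F^t\varphi$ for every $t$, where $F^t$ corresponds to the obstacle $W+tU$.

To pass to the limit in (10), we first bound $\Lambda_n^+(\varphi,z+1)$. Take $i_1=\lfloor Lx_1\rfloor$, with $x_1$ to the left of the support of $\varphi$, and set
$$b_j=(z+1-F_n(j))_+1_{\{j\ge i_1\}}.$$
Then $F_n+b$ is nondecreasing and $p'(F_n+b)\ge z+1$. By Lemma 2(b), $b$ is a nonnegative combination, of bounded total weight, of indicators of intervals of length $O(L)$.

The Cauchy–Schwarz inequality in the frequency domain gives, for any vector $u$,
$$u'S^{-1}u\le\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2q^{2\hat\delta}\hat k^{-1}d\omega .$$
An indicator of length $\ell$ thus has squared $\tilde S$-norm at most $2M_n\bar a_\ell$. Hence $\|b\|_{\tilde S}=O(1)$. The only upward jump of $b$ occurs at $i_1$, so (1) and (7) give
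$$\mathcal E(F_n+b)=\|b\|_{\tilde S}^2+2\lambda'Db\le\|b\|_{\tilde S}^2+2\lambda_{i_1-1}b_{i_1}=O(1).$$

If $p'F_n^t<z$, then (10) gives $\Lambda_n^+(\varphi,z+1)\ge2t$. The integrand in (10) therefore vanishes beyond a bounded value of $t$. It is also bounded by its value at $t=0$. Consequently,
$$\Lambda_n^+(\varphi,z)\to\Lambda^+(\varphi,z):=2\int_0^\infty\Big(z-\int F^t\varphi\Big)_+dt<\infty .$$

*Step 2: the point constraint.* For $s=1,\frac12,\frac14,\dots$, let $\varphi_s$ be a smooth density supported in $(-2s,-s)$, and put $\tilde\varphi_s=\varphi_s(\cdot-3s)$. Monotonicity of $u$ implies
$$\Lambda_n^+(\tilde\varphi_s,z)\le\Lambda_n^+(z)\le\Lambda_n^+(\varphi_s,z). \tag{11}$$
For the same reason, $\Lambda^+(\tilde\varphi_s,z)$ increases and $\Lambda^+(\varphi_s,z)$ decreases as $s\downarrow0$.

By (8), $\Lambda^+(\tilde\varphi_s,z)$ has the same law as $\Lambda^+(\varphi_s,z-3s)$. Convexity in $z$ gives
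$$0\le\Lambda^+(\varphi_s,z)-\Lambda^+(\varphi_s,z-3s)\le3s\,\Lambda^+(\varphi_1,z+1)\to0 .$$
The two monotone limits are thus ordered and have the same law, so they agree almost surely. By (11), $\Lambda_n^+(z)$ converges to their common value $\Lambda^+(z)$. Put $\Lambda_{d,\delta}=\Lambda^++\Lambda^-$.

*Step 3: lower bounds.* For nondecreasing $u$,
$$\mathcal E(u)\ge\|u-F_n\|_{\tilde S}^2\ge(p'u-p'F_n)^2/(p'\tilde Sp).$$
The Fourier bound in the proof of Lemma 1(d) shows that $p'\tilde Sp=O(1)$ for each fixed $\varphi$. If $F(0)<z$, then $\int F\tilde\varphi_s<z$ for small $s$, and so $\Lambda^+(z)>0$. The case $F(0)>z$ is symmetric, and equality has probability zero.

Finally, (10) and (11) give $\Lambda_n(z)\ge2(z-p'F_n^1)$ for all $z$, where $p$ corresponds to $\tilde\varphi_1$. This bound and its mirror image prove the last assertion. □

For fixed $\hat\delta\neq d$, the normalization in Theorem 4 involves both a power of $n$ and the unknown slope. Both disappear when the working memory is correct. Let $\mathcal D_d$ be the distribution function of $\Lambda_{d,d}(0)$.

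**Theorem 5.** *Assume Conditions 1–3 with $\delta=d\in[0,1/2)$. If $(\hat\delta-d)\log n\to0$ and $\hat\sigma^2\to\sigma^2$ in probability, then*
$$T_n(f(x_0))/\hat\sigma^2\Rightarrow\mathcal D_d .$$
*Each $\mathcal D_d$ is continuous, and $d\mapsto\mathcal D_d$ is continuous on $[0,1/2)$ in the supremum norm.*

*Proof.* The convergence follows from Theorem 4, since $L^{2(d-\hat\delta)}\to1$ in probability.

To study $\mathcal D_d$, we may take $f(x)=x$, Gaussian errors with $g=1$, and $S$ equal to their covariance. Then $Y_n\sim N(m_n,\tilde S)$. We use an elementary form of the gradient criterion of Bouleau and Hirsch (1991).

Let $F_n^*$ be the fit under the constraint $u_0=0$, and let $p$ correspond to $\varphi_s$ or $\tilde\varphi_s$. Condition on the component of $Y_n$ that is orthogonal, in the inner product of $\|\cdot\|_{\tilde S}$, to the unit vector $\tilde Sp/(p'\tilde Sp)^{1/2}$. The remaining coordinate is normal with variance one. As a function of that coordinate, $\Lambda_n(0)$ has derivative
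$$2p'(F_n-F_n^*)/(p'\tilde Sp)^{1/2}.$$
This derivative is 4-Lipschitz, because projections are contractions.

Partition the line into intervals of length $\kappa/8$. If the derivative has absolute value at least $\kappa$ somewhere in an interval, it has constant sign and absolute value at least $\kappa/2$ throughout. In that interval, the set where $|\Lambda_n(0)-c|<\epsilon$ has length at most $4\epsilon/\kappa$. Summing against the normal density gives, for every $\eta>0$,
$$P\{|\Lambda_n(0)-c|<\epsilon,\ |p'(F_n-F_n^*)|\ge\eta\}\le C_{s,\eta}\,\epsilon .$$

Now $p'F_n^*\le0$ for $\varphi_s$, and $p'F_n^*\ge0$ for $\tilde\varphi_s$. Letting $n\to\infty$ and then $\epsilon\to0$ yields
$$P\{\Lambda_{d,d}(0)=c\}\le P\Big\{\int F\varphi_s\le\eta,\ \int F\tilde\varphi_s\ge-\eta\Big\}.$$
As $s\to0$ and then $\eta\to0$, the right side tends to $P\{F(0)=0\}=0$. Thus $\mathcal D_d$ is continuous.

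In this Gaussian model, the proof of Lemma 3 also applies when the true and working memory both equal $d_n\to d$. Its bounds are locally uniform in $d$, and its covariances have the same limits. Hence $\Lambda_n(0)\Rightarrow\mathcal D_d$ along any such sequence.

Given $d_j\to d$, choose increasing $n_j$ so that the law of $\Lambda_{n_j}(0)$ under $d_j$ is within $1/j$ of $\mathcal D_{d_j}$ in the Lévy metric. It follows that $\mathcal D_{d_j}\to\mathcal D_d$ weakly. The limit is continuous, so the convergence is uniform. □

**Remark 3.** Independent normal errors are a special case, so $\mathcal D_0$ is the law of Banerjee and Wellner (2001). Each $\mathcal D_d$ can be approximated by simulating the Gaussian model used in the proof.

## 4 Confidence Intervals with Estimated Correlation

It remains to estimate $d$ and $\sigma^2$ in the presence of the trend. Any estimators satisfying Theorem 5 can be used. We give a simple pair, a two-scale form of the wavelet estimator of Abry and Veitch (1998).

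Let $B_1,B_2,\dots$ be the sums of $y$ over consecutive complete blocks of length $\ell$, and let $V_\ell$ be the average of $(B_{j+1}-B_j)^2$. Put
$$\tau_d=\frac1{2\pi}\int_{\mathbb R}|1-e^{\mathrm i\xi}|^4|\xi|^{-2-2d}d\xi .$$
With $\ell=\lfloor n^{1/4}\rfloor$, let $\hat d$ be the point of $[0,\frac12-\frac1n]$ nearest to $\frac12\log_2(V_{2\ell}/V_\ell)-\frac12$, and set
$$\hat\sigma^2=V_\ell\big/\big(\tau_{\hat d}\,\ell^{1+2\hat d}\big).$$
Compute $T_n$ with the working symbol $q^{-2\hat d}$. For a confidence level $\gamma\in(0,1)$, define
$$\mathcal I_n=\{\theta:\ \mathcal D_{\hat d}(T_n(\theta)/\hat\sigma^2)\le\gamma\}.$$

**Theorem 6.** *Assume Conditions 1 and 2, with $0\le d<1/2$ and $g(\omega)=\sigma^2+O(|\omega|^\beta)$ for some $\beta>0$. Then $\mathcal I_n$ is an interval,*
$$P\{f(x_0)\in\mathcal I_n\}\to\gamma,$$
*and its length is $O_p(n^{-(1-2d)/(3-2d)})$.*

*Proof.* We may assume $\beta<1$. First suppose that there is no trend. Then
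$$EV_\ell=\frac1{2\pi}\int_{-\pi}^\pi q(\ell\omega)^4q(\omega)^{-2-2d}g(\omega)\,d\omega=\sigma^2\tau_d\,\ell^{1+2d}\{1+O(\ell^{-\beta})\}.$$
The spectrum of the sequence $B_{j+1}-B_j$ is at most
$$C\ell^{1+2d}q(\xi)^4\sum_{l\in\mathbb Z}|\xi+2\pi l|^{-2-2d}\le C\ell^{1+2d}.$$
The variance of a quadratic form in the $z_i$ is at most a constant times its squared Hilbert–Schmidt norm. Hence $\operatorname{Var}V_\ell\le C\ell^{2+4d}\,\ell/n$.

The trend adds nonnegative amounts to the differences $B_{j+1}-B_j$, and their sum is at most $\ell\{f(1)-f(0)\}$. By the triangle inequality, it changes $V_\ell^{1/2}$ by $O(\ell^{3/2}n^{-1/2})$. Thus, for some $c>0$,
$$V_\ell=\sigma^2\tau_d\,\ell^{1+2d}\{1+O_p(n^{-c})\},$$
and likewise for $V_{2\ell}$. It follows that $\hat d-d=O_p(n^{-c})$ and that $\hat\sigma^2$ is consistent.

By Theorem 5, $\mathcal D_{\hat d}(T_n(f(x_0))/\hat\sigma^2)$ converges in law to a uniform variable. This proves the coverage statement. The set $\mathcal I_n$ is an interval because $T_n$ is convex. Its critical value is bounded in probability, so the last assertion of Theorem 4 gives length $O_p(r_n)$. □

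To summarize, under Conditions 1–3 the limit of the weighted fit depends on the working correlation only through its memory parameter, and matching that parameter to the errors makes the likelihood ratio pivotal given $d$. The results are pointwise and concern a fixed trend. They do not cover convex fits, penalized or unsaturated splines, or working memory $\delta\ge1/4+d/2$. They also do not determine which of the weighted and unweighted fits has the smaller limiting variance under long memory.
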